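# The Price of an Unknown Horizon for Kullback–Leibler Barycentres of Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler barycentre of several experts' diffusion models depends on the time horizon. We ask how well a single model can serve at all horizons. Suppose that the experts have time-homogeneous Lipschitz coefficients and a common non-degenerate volatility, and that their average drift model is reversible with respect to a probability measure. We construct one model whose weighted divergence to the experts is, at every horizon, at most $\gamma$ times the optimum plus a constant, where $\gamma=3.5911\ldots$ solves $\gamma\log\gamma=\gamma+1$. This factor cannot be improved. In every dimension $d\ge2$ there are three Langevin experts with smooth bounded drifts for which every model asymptotically loses at least this factor along some sequence of horizons. We also find the sharp factor, for $d\ge 2$, when the average drift model has a stationary circulation bounded by a multiple of the experts' disagreement. Without such a bound, or without time homogeneity, no finite factor suffices in general.

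**Key words.** Kullback–Leibler barycentre, model combination, time consistency, time reversal, competitive ratio, online bidding

## 1. Introduction

An agent who holds several models of the same quantity may merge them instead of choosing among them. Two classical rules are the linear pool, which averages probabilities, and the logarithmic pool, which takes a normalised geometric mean. The first commutes with marginalisation and the second does not, see e.g. [7]. For stochastic processes this difference has a concrete consequence, because shortening the time horizon is a marginalisation.

Jaimungal and Pesenti [10] combine diffusion models on $[0,T]$ by minimising a weighted sum of Kullback–Leibler (KL) divergences. Their barycentre is the logarithmic pool on path space, and they represent it as a Feynman–Kac reweighting of the diffusion with the average drift. Vecer [17] treats experts with different volatilities, also on a fixed horizon. The barycentre steers towards regions where the experts agree, and the distance it is willing to travel depends on $T$. An agent who must generate scenarios for many maturities from one model therefore cannot, in general, be optimal at all of them. We determine how much this agent must lose in the worst case.

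One could try to remove the horizon by letting $T\to\infty$. Limits of Feynman–Kac measures are studied in the literature on penalisation [16] and on $Q$-processes [2], under conditions on the potential or on the mixing of the weighted dynamics. Here we instead compare the weighted divergence $J_T$ of one fixed model with its minimum $L(T)$ at every finite horizon. We are not aware of earlier sharp bounds for this comparison.

We consider the barycentre without additional constraints. Our main results concern time-homogeneous Lipschitz experts with a common non-degenerate volatility, whose average drift model has an invariant probability measure.

First, if that model is reversible, we construct a single model with
$$J_T\le 3.5911\ldots\times L(T)+C\qquad\text{for all }T.$$
More generally, if its circulation is Lipschitz and at most $\kappa$ times the experts' root mean square disagreement, the factor is the root $\gamma_\kappa$ of
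$$\gamma\log\gamma=\gamma+\big(\kappa+\sqrt{1+\kappa^2}\big)^2$$
(Theorem 3.3).

Second, we prove the matching lower bound for every $\kappa$ and every dimension $d\ge2$ (Theorem 4.3). One fixed set of experts defeats all models, including path-dependent ones designed with full knowledge of the experts. With no bound on the circulation, the loss can be infinite.

Third, we examine the scope of these results. In the reversible case the loss can be made to vanish as $T\to\infty$ if $L$ grows linearly, although the full factor still occurs over finite ranges of horizons. For time-dependent experts the loss can be infinite already for scalar Ornstein–Uhlenbeck processes.

Several ingredients come from online algorithms. Our schedule is the randomised doubling of the optimal cost that Lotker, Patt-Shamir and Rawitz [15] use for multislope ski rental. Lemma 4.1 is a variant, with return costs, of the lower bound $e$ for online bidding due to Chrobak, Kenyon, Noga and Young [3]. The number $3.5911\ldots$ arises from round trips in the minimum latency problem [8], and $4.5911\ldots$ arises in search on a line [11]. The invariance of entropy under time reversal was exploited by Föllmer [4]. What we add is a way to undo a barycentre at a controlled entropic cost, and a family of diffusions in which this cost cannot be avoided.

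Section 2 sets up the problem. Section 3 constructs the model, and Section 4 proves the lower bound. Section 5 treats linear growth and time-dependent Ornstein–Uhlenbeck experts.

## 2. Barycentres across horizons

We first recall the barycentre for a fixed horizon and then introduce the quantities that determine the sharp factor.

### 2.1. The experts and the agent's criterion

Let $X$ be the canonical process on $C([0,\infty);\mathbb R^d)$. Expert $k\in\{1,\dots,K\}$ has weight $\pi_k>0$, where $\sum_k\pi_k=1$, and proposes the law $\mathbb P^{(k)}$ of
$$dX_t=\mu^{(k)}(X_t)\,dt+\sigma(X_t)\,dW^{(k)}_t,\qquad X_0=x_0 .$$

**Assumption 2.1 (Time-homogeneous experts).** The functions $\mu^{(k)}$ and $\sigma$ are Lipschitz and do not depend on time, and $\sigma(x)$ is invertible for every $x$.

A *model* is any probability measure $\mathbb Q$ on path space with $X_0=x_0$. Write $\mathcal H$ for the KL divergence, and $\mathcal H_T$ for the divergence between the laws of $(X_t)_{t\le T}$. The agent's criterion and its optimal value are
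$$J_T[\mathbb Q]:=\sum_k\pi_k\,\mathcal H_T\big[\mathbb Q\,\|\,\mathbb P^{(k)}\big],\qquad L(T):=\inf_{\mathbb Q}J_T[\mathbb Q].$$
The criterion is convex in $\mathbb Q$ and non-decreasing in $T$. Define the average drift and the disagreement by
$$\bar\mu:=\sum_k\pi_k\mu^{(k)},\qquad \varsigma:=\tfrac12\sum_k\pi_k\big|\sigma^{-1}(\mu^{(k)}-\bar\mu)\big|^2 .$$
Let $\bar{\mathbb P}_\nu$ be the law of the diffusion with drift $\bar\mu$, volatility $\sigma$ and initial law $\nu$. We call it the average drift model.

None of these diffusions explodes, so their laws from a common starting point are equivalent on bounded time intervals. Girsanov's formula gives $\sum_k\pi_k\log(d\mathbb P^{(k)}/d\bar{\mathbb P}_{x_0})=-\int_0^T\varsigma(X_t)\,dt$ on $[0,T]$. Hence, with values in $[0,\infty]$,
$$J_T[\mathbb Q]=\mathcal H_T\big[\mathbb Q\,\|\,\bar{\mathbb P}_{x_0}\big]+\mathbb E^{\mathbb Q}\Big[\int_0^T\varsigma(X_t)\,dt\Big].\tag{2.1}$$
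Put
$$\omega(T,x):=\mathbb E^{\bar{\mathbb P}_x}\Big[e^{-\int_0^T\varsigma(X_t)dt}\Big],\qquad \frac{d\mathbb Q^{\mathfrak b}_{T,x}}{d\bar{\mathbb P}_x}:=\frac{e^{-\int_0^T\varsigma(X_t)dt}}{\omega(T,x)} .$$
Then (2.1) equals $-\log\omega(T,x_0)+\mathcal H_T[\mathbb Q\,\|\,\mathbb Q^{\mathfrak b}_{T,x_0}]$. Thus $L(T)=-\log\omega(T,x_0)$, and the minimiser $\mathbb Q^{\mathfrak b}_{T,x_0}$ is the barycentre of [10, Section 3].

When $\sigma=I$ we also use the following result [4, 14]. If $J_T[\mathbb Q]<\infty$, then $dX_t=\theta_t\,dt+dW_t$ on $[0,T]$ for an adapted process $\theta$ and a $\mathbb Q$-Brownian motion $W$, and for $t\le T$,
$$J_t[\mathbb Q]=\mathbb E^{\mathbb Q}[A_t],\qquad A_t:=\int_0^t\Big(\tfrac12|\theta_s-\bar\mu(X_s)|^2+\varsigma(X_s)\Big)ds.\tag{2.2}$$

### 2.2. Circulation and the critical factor

**Assumption 2.2 (Stationarity).** The average drift model has an invariant probability measure $m$ with a continuous positive density. There is a Lipschitz vector field $v$ such that time reversal on any interval $[0,\tau]$ maps $\bar{\mathbb P}_m$ to $\mathbb P^*_m$, where $\mathbb P^*$ is the diffusion with drift $\bar\mu-2v$ and volatility $\sigma$.

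We call $v$ the *circulation*. The reversible case is $v=0$.

For $\sigma=I$, the assumption holds with $m\propto e^{-2U}$ whenever $\bar\mu=-\nabla U+v$, the fields $\nabla U$ and $v$ are smooth and Lipschitz, $e^{-2U}$ is integrable and $\operatorname{div}(e^{-2U}v)=0$; see [9]. In particular, consider *Langevin experts*, by which we mean $\sigma=I$ and smooth Lipschitz drifts $\mu^{(k)}=-\nabla U_k$ with $e^{-2U_k}$ integrable. By Hölder's inequality they satisfy the assumption with $U=\sum_k\pi_kU_k$ and $v=0$.

**Definition 2.3 (Critical factor).** For $\kappa\in[0,\infty)$, the circulation is *at most $\kappa$* if
$$|\sigma^{-1}v|^2\le2\kappa^2\varsigma\quad\text{on }\mathbb R^d .$$
We set
$$\lambda_\kappa:=\big(\kappa+\sqrt{1+\kappa^2}\big)^2,\qquad \gamma_\kappa:=\min_{y>1}\frac{y+\lambda_\kappa}{\log y}.$$
For $\kappa=\infty$ we impose no bound and set $\gamma_\infty:=\infty$.

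We drop the subscript when $\kappa$ is fixed. The minimiser satisfies $y\log y=y+\lambda$, so it equals the minimum value. We shall use the identities
$$\gamma\log\gamma=\gamma+\lambda,\qquad(\lambda-1)^2=4\kappa^2\lambda.\tag{2.3}$$
Numerically, $\gamma_0=3.5911\ldots$, and $\gamma_\kappa\to\infty$ as $\kappa\to\infty$.

## 3. One model for all horizons

In this section Assumptions 2.1 and 2.2 hold, with circulation at most $\kappa<\infty$. The model we construct follows a barycentre, then follows its time reversal, and then starts again with a longer horizon.

### 3.1. Legs and their reversal

A *leg from $\nu$ to $\nu'$* is a probability measure $\Gamma$ on $C([0,\tau];\mathbb R^d)$, for some $\tau$, with initial law $\nu$ and terminal law $\nu'$. Its cost is
$$c[\Gamma]:=\mathcal H\big[\Gamma\,\|\,\bar{\mathbb P}_\nu\big]+\mathbb E^\Gamma\Big[\int_0^\tau\varsigma(X_t)\,dt\Big].$$
If one leg ends in the law with which another starts, we join them by sampling the second conditionally on its starting point. Costs then add, by the chain rule for the KL divergence and the Markov property of $\bar{\mathbb P}$.

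**Lemma 3.1 (Cost of returning).** Let $\Gamma$ be a leg from $\nu$ to $\nu'$ and let $\check\Gamma$ be its time reversal. Then
$$c[\check\Gamma]\le\lambda\big(c[\Gamma]+\mathcal H[\nu\,\|\,m]\big).$$

*Proof.* We may assume that the right-hand side is finite. Let $h:=\mathcal H[\check\Gamma\,\|\,\mathbb P^*_{\nu'}]$, and let $s:=\mathbb E^\Gamma[\int_0^\tau\varsigma(X_t)\,dt]$, which is unchanged by reversal. Reversal is a bijection of path space, so the chain rule gives
$$\mathcal H[\nu'\|m]+h=\mathcal H[\check\Gamma\|\mathbb P^*_m]=\mathcal H[\Gamma\|\bar{\mathbb P}_m]=\mathcal H[\nu\|m]+\mathcal H[\Gamma\|\bar{\mathbb P}_\nu].$$
Thus $h+s\le c[\Gamma]+\mathcal H[\nu\|m]$, and it suffices to prove $c[\check\Gamma]\le\lambda(h+s)$. For $\kappa=0$ this is an equality, since $\mathbb P^*=\bar{\mathbb P}$.

Let $\kappa>0$, let $W^*$ be the Brownian motion driving $\mathbb P^*_{\nu'}$, and put $M:=-2\int_0^\tau(\sigma^{-1}v)(X_t)\cdot dW^*_t$. Then
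$$\log\frac{d\mathbb P^*_{\nu'}}{d\bar{\mathbb P}_{\nu'}}=M+\tfrac12\langle M\rangle,\qquad \mathbb E^{\check\Gamma}[\langle M\rangle]\le8\kappa^2s .$$
For every real $a$, the variable $\exp(aM-\frac{a^2}2\langle M\rangle)$ has $\mathbb P^*_{\nu'}$-expectation at most one. The entropy inequality, applied with both signs of $a$, shows that $M$ is $\check\Gamma$-integrable and that $\mathbb E^{\check\Gamma}[aM-\frac{a^2}2\langle M\rangle]\le h$. For $a>0$ it follows that
$$c[\check\Gamma]=h+\mathbb E^{\check\Gamma}\big[M+\tfrac12\langle M\rangle\big]+s\le\big(1+\tfrac1a\big)h+\big(1+4\kappa^2(1+a)\big)s .$$
With $a=1/(\lambda-1)$, both coefficients equal $\lambda$ by (2.3). ∎

Returning exactly to $x_0$ has infinite cost, so we return to a law near $x_0$. Let $G$ be the closed unit ball about $x_0$, and from now on put
$$\nu:=m(\,\cdot\mid G),\qquad \ell(T):=-\int\log\omega(T,x)\,\nu(dx).$$
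The function $\ell$ is finite, continuous and non-decreasing, and $\ell(0)=0$.

**Lemma 3.2 (Changing the initial law).** There is a leg from $\delta_{x_0}$ to $\nu$ of finite cost $C_1$, and there is a constant $C_2$ such that $\ell(T)\le L(T)+C_2$ for all $T$. Both constants depend only on the restriction of $m$ to $G$ and on $\bar\mu$, $\sigma$ and $\varsigma$ in the ball of radius $2$ about $x_0$.

*Proof.* Let $E$ be the event that $X$ stays in the open ball of radius $2$ about $x_0$ during $[0,1]$. Under $\bar{\mathbb P}_{x_0}$, the sub-probability law of $X_1$ on $E$ has a density $p$ that is continuous and positive on $G$ [6]. Identify $\nu$ with its density. The leg with density $\mathbf 1_E\,\nu(X_1)/p(X_1)$ relative to $\bar{\mathbb P}_{x_0}$ ends in $\nu$. Its cost is finite because this density is bounded and its paths stay in a bounded set.

The function $\omega$ is a positive classical solution of
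$$\partial_T\omega=\tfrac12\operatorname{Tr}(\sigma\sigma^\top\nabla^2\omega)+\bar\mu\cdot\nabla\omega-\varsigma\,\omega .$$
The parabolic Harnack inequality [13] on the ball of radius $2$ gives a constant $C_H\geq1$ with
$$\omega(T,x_0)\le C_H\,\omega(T+1,x)\le C_H\,\omega(T,x),\qquad T\ge1,\ x\in G.$$
This constant is independent of $T$ because the coefficients are. Hence $\ell(T)\le L(T)+\log C_H$ for $T\ge1$. For $T<1$ we have $\ell(T)\le\ell(1)\le L(1)+\log C_H$, and $L(1)\le C_1$. Take $C_2:=C_1+\log C_H$. ∎

### 3.2. Round trips

**Theorem 3.3 (Horizon-free model).** Let Assumptions 2.1 and 2.2 hold with circulation at most $\kappa<\infty$. There are a model $\mathbb Q$ and a constant $C$ such that
$$J_T[\mathbb Q]\le\gamma_\kappa\,L(T)+C\qquad\text{for all }T\ge0 .$$
The constant $C$ depends only on $\kappa$ and on the local data in Lemma 3.2.

*Proof.* If $\varsigma\equiv0$, take $\mathbb Q=\bar{\mathbb P}_{x_0}$. Otherwise, the ergodic theorem for non-degenerate diffusions [12, Chapter 4] gives $\int_0^\infty\varsigma(X_t)\,dt=\infty$ almost surely under each $\bar{\mathbb P}_x$. Therefore $\ell(T)\to\infty$.

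For $\tau>0$, the leg $\Gamma_\tau:=\int\mathbb Q^{\mathfrak b}_{\tau,x}\,\nu(dx)$ starts in $\nu$ and costs $\ell(\tau)$. The *round trip of depth $\tau$* is $\Gamma_\tau$ followed by $\check\Gamma_\tau$. It leads from $\nu$ to $\nu$ in time $2\tau$. With $c_0:=1+\mathcal H[\nu\|m]=1-\log m(G)$, Lemma 3.1 bounds its cost by
$$(1+\lambda)\big(\ell(\tau)+c_0\big).\tag{3.1}$$

For $\alpha\in(0,1)$ and $j\ge0$, let $y_j:=c_0\gamma^{j+\alpha}$, and let $\tau_j$ be the first time at which $\ell+c_0$ reaches $y_j$. Then $\tau_j\to\infty$. Let $\mathbb Q^\alpha$ be the model that follows the leg of Lemma 3.2 and then the round trips of depths $\tau_0,\tau_1,\dots$. Set
$$\mathbb Q:=\int_0^1\mathbb Q^\alpha\,d\alpha .$$
The integrand is measurable in $\alpha$ because all legs have explicit densities. In particular, $\check\Gamma_\tau$ has density $\frac{d\nu}{dm}(X_\tau)\,e^{-\int_0^\tau\varsigma(X_t)dt}/\omega(\tau,X_\tau)$ relative to $\mathbb P^*_m$.

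Fix $T$ and let $k$ be the least index with $y_k>\ell(T)+c_0$. Then $\tau_k>T$, so the outward leg of round trip $k$ ends after time $T$. By (2.1) and (3.1),
$$J_T[\mathbb Q^\alpha]\le C_1+(1+\lambda)\sum_{j<k}y_j+y_k\le C_1+\frac{\gamma+\lambda}{\gamma-1}\,y_k .$$

Write $\ell(T)+c_0=c_0\gamma^z$ with $z\ge0$. The number $k+\alpha-z$ lies in $(0,1]$ and is congruent to $\alpha-z$ modulo one. It is therefore uniformly distributed when $\alpha$ is, and
$$\int_0^1y_k\,d\alpha=\frac{\gamma-1}{\log\gamma}\big(\ell(T)+c_0\big).$$
Convexity of $J_T$, (2.3) and Lemma 3.2 now give
$$J_T[\mathbb Q]\le C_1+\frac{\gamma+\lambda}{\log\gamma}\big(\ell(T)+c_0\big)\le\gamma L(T)+C_1+\gamma(C_2+c_0).\qquad∎$$

**Remark 3.4 (The class of models).** The model above is absolutely continuous with respect to every expert on bounded time intervals. We do not claim that it lies in the narrower admissible class of [10], which requires a Novikov condition. If $\sigma=I$, the model can be chosen with a drift of the form $\hat\theta(t,X_t)$. Indeed, by [1] there is a weak solution with drift $\hat\theta(t,x)=\mathbb E^{\mathbb Q}[\theta_t\mid X_t=x]$ and the same one-time marginals, and by Jensen's inequality this replacement does not increase (2.2).

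## 4. Optimality of the factor

We now construct experts for which no model does better. They nearly agree on a number of islands in the plane, and each island is surrounded by a ring on which they disagree. Entering island $i$ costs $b_i$ and leaving it costs $\lambda b_i$. Agreement is closer on the more expensive islands, so by the $i$th horizon a model must have reached an island of index at least $i$.

### 4.1. A bidding inequality

Fix $\kappa<\infty$, and let $b_i=\varepsilon q^i$ for $i=1,\dots,N$, where $\varepsilon>0$ and $q>1$. For a non-empty set $S\subset\{1,\dots,N\}$, define
$$\Phi(S):=(1+\lambda)\sum_{j\in S}b_j-\lambda\max_{j\in S}b_j .$$
This is the cost of entering all islands in $S$ and leaving all but the most expensive. If $N\in S$, let $S[i]$ consist of the elements of $S$ up to and including the first one that is at least $i$.

**Lemma 4.1 (Bidding with return costs).** For every $\delta>0$ there are $q>1$, $N\ge4$ and a random index $I\in\{1,\dots,N\}$ such that, for every $\varepsilon>0$ and every $S$ containing $N$,
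$$\mathbb E\big[\Phi(S[I])\big]\ge(\gamma-\delta)\,\mathbb E[b_I].$$

*Proof.* Let $\mathbb P(I\ge i)=q^{1-i}$ for $1\le i\le N$. Then $\mathbb E[b_I]=\varepsilon(N(q-1)+1)$.

Write $S=\{j_1<\dots<j_n=N\}$ and $j_0=0$. The element $j_l$ belongs to $S[I]$ exactly when $I>j_{l-1}$, and it is a non-maximal element exactly when $I>j_l$. Since $y+\lambda\ge\gamma\log y$ for $y>1$,
$$\mathbb E\big[\Phi(S[I])\big]=\varepsilon\Big(\sum_{l=1}^nq^{j_l-j_{l-1}}+\lambda(n-1)\Big)\ge\varepsilon\,(\gamma N\log q-\lambda).$$
Choose first $q$ close to one and then $N$ large. ∎

### 4.2. A deterministic landscape

The next lemma realises these costs for the Lagrangian $\frac12|\dot\xi-u(\xi)|^2+V(\xi)$ in the plane.

**Lemma 4.2 (Islands).** Let $\kappa<\infty$, $q>1$, $N\ge4$, $\delta\in(0,1)$ and $g_*\in(0,\frac12]$. There are $\varepsilon>0$, times $0<s_1<\dots<s_N$, closed sets $D_1,\dots,D_N$, a smooth divergence-free field $u$, and smooth functions $V>0$ and $\psi_1,\dots,\psi_N\ge0$ on $\mathbb R^2$ with the following properties, where $b_i=\varepsilon q^i$.

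**(a)** We have $|u|\le1$, $V\le1$ and $|u|^2\le2\kappa^2V$. Outside $\{1<|x|<4\}$, the field $u$ vanishes and $V$ equals a constant $g_0\le g_*$.

**(b)** The $\psi_i$ have disjoint supports, vanish on $\{|x|\le1\}$, are constant on $\{|x|\ge4\}$, and satisfy $\psi_i=b_i$ on $D_i$. At every point and for all $\theta\in\mathbb R^2$,
$$\tfrac12|\theta-u|^2+V\ge\sum_i\Big((\theta\cdot\nabla\psi_i)^++\lambda\,(\theta\cdot\nabla\psi_i)^-\Big).$$

**(c)** The set $D_N$ contains $\{|x|\ge4\}$. Outside $D_i\cup\dots\cup D_N$ we have $s_iV\ge\Lambda:=(1+\lambda)\sum_jb_j$.

**(d)** For each $i$ there is a Lipschitz path $\xi_i$ with $\xi_i(0)=0$ and $0<|\xi_i(s)|\le2$ for $s>0$, such that
$$\int_0^{s_i}\Big(\tfrac12|\dot\xi_i-u(\xi_i)|^2+V(\xi_i)\Big)ds\le(1+2\delta)\,b_i .$$

*Proof. The rings.* Place $z_1,\dots,z_N$ at equal spacing on the circle $|x|=2$. For $j\ne i$, the distance from $z_j$ to the segment $[0,z_i]$ is at least $8/N$. The discs of radius $3/N$ about these points are therefore disjoint, and $[0,z_i]$ meets only the $i$th. All of them lie in $\{1<|x|<3\}$.

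Let $f$ be smooth and non-increasing, with $f=1$ on $[0,2/N]$ and $f=0$ on $[3/N,\infty)$. Use polar coordinates $(r,\vartheta)$ about $z_i$, with $\vartheta=0$ pointing to the origin. Put $D_i:=\{r\le2/N\}$, $\psi_i:=b_if(r)$ and $p:=-b_if'(r)$, and define
$$w_i:=-p\cos\vartheta\;e_r+(rp)'\sin\vartheta\;e_\vartheta,$$
$$V_i:=\tfrac\lambda2\Big(p^2\big(1+(\lambda-1)(1-\cos\vartheta)\big)+\big((rp)'\big)^2\sin^2\vartheta\Big).$$
Both are smooth and supported in the ring $2/N\le r\le3/N$. Moreover, $\operatorname{div}w_i=0$ and $\frac\lambda2|w_i|^2\le V_i$.

Set $u:=\frac{\lambda-1}2\sum_iw_i$. By (2.3), on the $i$th ring we have $|u|^2=\kappa^2\lambda|w_i|^2\le2\kappa^2V_i$. On that ring $u\cdot\nabla\psi_i=\frac{\lambda-1}2p^2\cos\vartheta$, and substitution gives
$$\tfrac12|\zeta|^2+u\cdot\zeta\le V_i\qquad\text{for }\zeta=\nabla\psi_i\text{ and for }\zeta=-\lambda\nabla\psi_i.\tag{4.1}$$

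We add an outer wall. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $0$ for $|x|\le3$ and to $1$ for $|x|\ge4$. Add $b_N\chi$ to $\psi_N$, add $\{|x|\ge4\}$ to $D_N$, and put $V_0:=\frac12\lambda^2b_N^2|\nabla\chi|^2$. On the wall, (4.1) holds for $\psi_N$ with $V_0$ on the right. Fix $\varepsilon$ so small that $|u|\le1$ and $\sum_{i=0}^NV_i\le\frac12$.

*The background.* Choose $\eta>0$ with $2\eta\le\delta b_1$ and $g_0:=\eta^2/2\le g_*$. Define recursively
$$s_i:=\Lambda/g_{i-1},\qquad g_i:=\delta b_1/s_i .$$
Then $g_i$ decreases and $s_i$ increases. Let $g$ be a smooth function that equals $g_0$ outside the discs $\{|x-z_i|<2/N\}$, takes values in $[g_i,g_0]$ on the $i$th disc, and satisfies $g(z_i)=g_i$. Set
$$V:=g+\sum_{i=0}^NV_i .$$

*Verification.* Property (a) is now immediate. Property (c) holds because $V\ge g_{i-1}$ outside $D_i\cup\dots\cup D_N$. For (b), note that at most one gradient $\nabla\psi_i$ is non-zero at any point. For both vectors $\zeta$ in (4.1),
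$$\tfrac12|\theta-u|^2+V\ge\zeta\cdot(\theta-u)-\tfrac12|\zeta|^2+V\ge\zeta\cdot\theta .$$

For (d), let $\xi_i$ move along $[0,z_i]$ with speed $\frac{\lambda+1}2p+\eta$ and then rest at $z_i$. On this segment $u$ points towards $z_i$ and has length $\frac{\lambda-1}2p$, while $V\le\frac\lambda2p^2+\frac12\eta^2$. During the motion, the integrand is thus at most
$$\tfrac{\lambda+1}2p^2+p\eta+\eta^2\le(p+\eta)\big(\tfrac{\lambda+1}2p+\eta\big)=(p+\eta)\,|\dot\xi_i| .$$
The motion costs at most $b_i+2\eta\le(1+\delta)b_i$. Resting until time $s_i$ costs at most $g_is_i\le\delta b_i$. ∎

### 4.3. Construction of the experts

We enlarge space and time by a factor $B$, as in Freidlin–Wentzell theory [5]. Costs are then of order $B$, while the noise contributes errors of order $\sqrt B$. Nesting the enlarged landscapes gives a single set of experts.

**Theorem 4.3 (Lower bound).** Let $d\ge2$ and $\kappa\in[0,\infty]$. There are three equally weighted experts, with $\sigma=I$ and smooth, bounded, Lipschitz drifts, that satisfy Assumptions 2.1 and 2.2 with circulation at most $\kappa$, such that $L(T)\to\infty$ and every model $\mathbb Q$ satisfies
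$$\limsup_{T\to\infty}\frac{J_T[\mathbb Q]}{L(T)}\ge\gamma_\kappa .$$
For $\kappa=0$ they are Langevin experts.

*Proof.* We first take $d=2$ and $x_0=0$.

*Step 1: the coefficients.* Fix a smooth radial function $U$ with $U=0$ on $\{|x|\le4\}$ and $U(8x)=U(x)+5$ for $|x|\ge1$. Then $e^{-2U}$ is integrable, and $\nabla U$ is Lipschitz and tends to zero at infinity. Moreover, $U$ is constant on $\{B\le|x|\le4B\}$ whenever $B$ is a power of $8$.

We define a field $v$ and a function $\mathcal V>0$ in stages. Put $B_0:=1$, and set $v=0$ and $\mathcal V=\frac12$ on $\{|x|\le5\}$. At stage $n\ge1$, let $\delta:=1/(n+1)$, and let $\kappa_n:=\kappa$ if $\kappa<\infty$ and $\kappa_n:=n$ otherwise. Apply Lemma 4.1 and then Lemma 4.2 with these parameters and with
$$g_*:=\min\{\mathcal V(x):|x|\le5B_{n-1}\}.$$
For a large power of eight $B=B_n>B_{n-1}$, set
$$v(x):=u(x/B),\qquad\mathcal V(x):=V(x/B)\qquad\text{for }5B_{n-1}+1\le|x|\le5B .$$
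On the remaining shell of width one, let $v=0$, and let $\sqrt{\mathcal V}$ interpolate between its two constant values by a fixed smooth monotone radial profile.

We take $B$ so large that $Bs_1\ge n$, $Bb_1\ge n$, and the first and second derivatives of $u(\cdot/B)$ and $\sqrt{V(\cdot/B)}$ are bounded by one. Steps 2 and 3 impose two further lower bounds on $B$, neither of which depends on later stages. The functions $v$ and $a:=2\sqrt{\mathcal V}$ are then smooth and bounded in $C^2$ by an absolute constant.

The experts' drifts are
$$\mu^{(k)}:=-\nabla U+v+\nabla\Big(a(x)\cos\big(x_1+\tfrac{2\pi k}3\big)\Big),\qquad k=1,2,3 .$$
Summing over the three phases gives
$$\bar\mu=-\nabla U+v,\qquad\varsigma=\mathcal V+\tfrac14|\nabla a|^2 .$$
The field $v$ is divergence-free and supported where $\nabla U=0$, so Assumption 2.2 holds. The circulation is at most $\kappa$ by Lemma 4.2(a). If $\kappa=0$, then $v=0$ and each expert's potential differs from $U$ by a bounded function, so these are Langevin experts.

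Now fix a stage $n$, write $\lambda$ and $\gamma$ for the values belonging to $\kappa_n$, and put $T_i:=Bs_i$. The choice of $g_*$ and of $U$ ensures that
$$\varsigma(x)\ge V(x/B)\ \text{ for }|x|\le4B,\qquad\bar\mu(x)=u(x/B)\ \text{ for }B\le|x|\le4B.\tag{4.2}$$

*Step 2: a known horizon is cheap.* Consider the model $X_t=B\xi_i(t/B)+W_t$. By (2.2),
$$\frac{L(T_i)}B\le\int_0^{s_i}\mathbb E\Big[\tfrac12\big|\dot\xi_i(s)-\bar\mu(X_{Bs})\big|^2+\varsigma(X_{Bs})\Big]ds .$$
Let $B\to\infty$. For $s>0$, we have $X_{Bs}/B\to\xi_i(s)$ in probability. Also, $\bar\mu(Bx)\to u(x)$ and $\varsigma(Bx)\to V(x)$ locally uniformly on $\{0<|x|<5\}$. By bounded convergence, the right-hand side tends to the integral in Lemma 4.2(d).

This convergence is uniform over the choices made at later stages, since those affect only $\{|x|>5B\}$ and respect the absolute bounds. For large $B$, therefore,
$$L(T_i)\le(1+3\delta)\,Bb_i,\qquad i=1,\dots,N.\tag{4.3}$$

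*Step 3: every model pays for a set of bids.* Let $I$ be the index of Lemma 4.1, and let $\mathbb E_I$ denote the average over $I$ alone. We claim that for large $B$ every model satisfies
$$\mathbb E_I\big[J_{T_I}[\mathbb Q]\big]\ge(\gamma-2\delta)\,B\,\mathbb E_I[b_I].\tag{4.4}$$
We may assume $J_{T_N}[\mathbb Q]<\infty$, so that (2.2) applies. Define
$$\Psi^j_t:=B\psi_j(X_t/B),\qquad Y^j_t:=\int_0^t\theta_s\cdot\nabla\psi_j(X_s/B)\,ds,\qquad R:=\sum_j\sup_{t\le T_N}|\Psi^j_t-Y^j_t| .$$
Itô's formula and Doob's inequality give
$$\mathbb E^{\mathbb Q}[R]\le\sum_j\Big(2\|\nabla\psi_j\|_\infty\sqrt{Bs_N}+\tfrac12\|\Delta\psi_j\|_\infty\,s_N\Big).\tag{4.5}$$
This bound is $O(\sqrt B)$ and does not depend on $\mathbb Q$.

By (4.2) and Lemma 4.2(b), $A_t$ is at least the sum over $j$ of the upward variation of $Y^j$ plus $\lambda$ times its downward variation. The upward variation minus the downward variation equals $Y^j_t$, and the downward variation is at least $\max_{s\le t}Y^j_s-Y^j_t$. Consequently,
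$$A_t\ge\sum_j\Big((1+\lambda)\max_{s\le t}\Psi^j_s-\lambda\Psi^j_t\Big)-(1+2\lambda)R .$$
Let $S_t$ be the set of indices $j$ such that $X/B$ has visited $D_j$ by time $t$. For such $j$ we have $\max_{s\le t}\Psi^j_s\ge Bb_j$. At most one of the values $\Psi^j_t$ is non-zero, so
$$A_t\ge B\,\Phi(S')-(1+2\lambda)R\qquad\text{for every non-empty }S'\subset S_t.\tag{4.6}$$

Call a path *on schedule at $i$* if, for every $j\le i$, the set $S_{T_j}$ contains an index at least $j$. Put $k_i:=\max S_{T_i}$ in that case, and $k_i:=N$ otherwise. The sequence $k_i$ is non-decreasing and $k_i\ge i$. Hence the random set $S:=\{k_1,\dots,k_N\}$ contains $N$. We show that, for every $i$,
$$A_{T_i}\ge B\,\Phi(S[i])-(1+2\lambda)R.\tag{4.7}$$

If the path is on schedule at $i$, then $S[i]\subset\{k_1,\dots,k_i\}\subset S_{T_i}$, and (4.6) applies. Otherwise there is a $j\le i$ such that $X/B$ avoids $D_j\cup\dots\cup D_N$ during $[0,T_j]$. In particular, $|X|<4B$ on this interval. Then (4.2) and Lemma 4.2(c) give
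$$A_{T_i}\ge A_{T_j}\ge B\Lambda\ge B\,\Phi(S[i]).$$

Now average (4.7) over $I$, apply Lemma 4.1 path by path, and take the $\mathbb Q$-expectation. By (4.5), this yields (4.4) for large $B$.

*Step 4: conclusion.* By (4.3) and (4.4), for every model and every stage $n$ there is a horizon $T_i\ge n$ with
$$\frac{J_{T_i}[\mathbb Q]}{L(T_i)}\ge\frac{\gamma_{\kappa_n}-2\delta}{1+3\delta}.$$
The right-hand side tends to $\gamma_\kappa$ as $n\to\infty$. Applying (4.4) to any model that extends the barycentre for horizon $T_N$ gives $L(T_N)\ge Bb_1\ge n$. Hence $L(T)\to\infty$.

For $d>2$, append independent coordinates in which all experts use the drift $-\tanh x_j$. This preserves the assumptions and leaves $L$ unchanged. Projecting a model onto the first two coordinates cannot increase $J_T$, so the lower bound persists. ∎

**Remark 4.4 (Two experts).** The third expert serves only to make each drift a gradient when $\kappa=0$. The two equally weighted drifts $\bar\mu\pm\sqrt{2\mathcal V}\,e_1$ have $\varsigma=\mathcal V$, and the same proof gives the same lower bound for them.

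## 5. Two special cases

We next examine what happens when the optimal value grows linearly and when the coefficients depend on time.

### 5.1. Persistent disagreement

**Proposition 5.1 (Linear growth).**

(i) Let Assumptions 2.1 and 2.2 hold with $v=0$. Then $L(T)/T$ has a finite limit, and there is a model for which $J_T[\mathbb Q]/T$ has the same limit. If the limit is positive, for instance if $\inf\varsigma>0$, then $J_T[\mathbb Q]/L(T)\to1$.

(ii) Let $d\ge2$. There is a family of triples of Langevin experts, each triple with $\inf\varsigma>0$, for which Theorem 3.3 holds with one common constant $C$. For every $\rho\in[1,\gamma_0)$ and every $C'$, the family contains a triple for which no model satisfies $J_T[\mathbb Q]\le\rho L(T)+C'$ at all horizons.

*Proof.* (i) Repeating a fixed round trip shows that $e_*:=\liminf_TL(T)/T$ is finite. Choose $\tau_n\to\infty$ with $L(\tau_n)/\tau_n\to e_*$. By (3.1) and Lemma 3.2, the round trip of depth $\tau_n$ costs at most $e_*+o(1)$ per unit of time.

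After the leg of Lemma 3.2, perform the round trip of depth $\tau_n$ exactly $N_n$ times, for $n=1,2,\dots$ in turn, where $N_n\tau_n\ge n\tau_{n+1}$. The round trip in progress at time $T$ then has duration $o(T)$. Hence $\limsup_TJ_T[\mathbb Q]/T\le e_*$, and the claim follows from $L(T)\le J_T[\mathbb Q]$.

(ii) Take $\kappa=0$ in the proof of Theorem 4.3, stop after stage $n$, and extend $\mathcal V$ as a constant. Then $\inf\varsigma>0$. The measure $m$ and the coefficients on $\{|x|\le2\}$ do not depend on $n$, so neither does $C$. By (4.3) and (4.4), for large $n$ every model satisfies
$$\mathbb E_I\big[J_{T_I}[\mathbb Q]-\rho L(T_I)\big]\ge\big(\gamma_0-2\delta-\rho(1+3\delta)\big)\,n ,$$
and the right-hand side tends to infinity. ∎

By part (i), the Langevin experts of Theorem 4.3 have $L(T)=o(T)$. For the same experts, $J_T[\bar{\mathbb P}_{x_0}]/T\to\int\varsigma\,dm>0$. Simply averaging the drifts therefore loses an unbounded factor in this example.

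### 5.2. Time-dependent Ornstein–Uhlenbeck experts

The barycentre of scalar Ornstein–Uhlenbeck experts with time-dependent coefficients is computed in [10, Section 3.2]. Theorem 3.3 does not extend to this class, even when the average drift model is time-homogeneous and reversible.

**Proposition 5.2 (Time homogeneity is needed).** There are two equally weighted scalar Ornstein–Uhlenbeck experts, with unit volatility, coefficients bounded on bounded time intervals, and average drift $-x$, such that every model satisfies
$$\limsup_{T\to\infty}\frac{J_T[\mathbb Q]}{1+L(T)}=\infty .$$

*Proof.* Let $x_0=0$. On the window $[2n,2n+1/n]$, $n\ge1$, the drifts are $-x\pm n(x-z_n)$, and at all other times both equal $-x$. We choose the numbers $z_n>0$ inductively, each sufficiently large. Formula (2.2) remains valid, with $\varsigma(t,x)=\frac12n^2(x-z_n)^2$ on the $n$th window and $\varsigma=0$ elsewhere. Note that $L(2n)$ does not depend on $z_n$.

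Let $y$ vanish up to time $2n-1$, rise linearly to $z_n$ at time $2n$, and then stay constant. The model with drift $-X_t+\dot y_t+y_t$ has mean $y_t$ and variance at most $\frac12$. Its cost at time $2n+1/n$ is at most $\frac52z_n^2$ plus a term independent of $z_n$. For large $z_n$, therefore,
$$1+L(2n+1/n)\le3z_n^2 .$$

Now take any model with finite costs. Put $y_t:=\mathbb E^{\mathbb Q}[X_t]$ and $\beta:=\dot y+y$. Jensen's inequality gives
$$J_T[\mathbb Q]\ge\int_0^T\Big(\tfrac12\beta_t^2+\varsigma(t,y_t)\Big)dt .$$
Since $y_T=\int_0^Te^{t-T}\beta_t\,dt$, it follows that $y_T^2\le J_T[\mathbb Q]$.

Suppose that $J_{2n}[\mathbb Q]\le n(1+L(2n))$. Then $|y_{2n}|\le z_n/4$, provided $z_n$ was chosen large enough. If $y\le z_n/2$ throughout the $n$th window, that window costs at least $nz_n^2/8$. Otherwise $\int|\beta_t|\,dt\ge z_n/4$ over the window, which costs at least $nz_n^2/32$ by the Cauchy–Schwarz inequality. The ratio is thus at least $n/96$ at one of the horizons $2n$ and $2n+1/n$. ∎

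## 6. Conclusions

For time-homogeneous experts with a stationary average drift model and circulation at most $\kappa$, the horizon can be removed from the KL barycentre at the cost of a factor $\gamma_\kappa$ and an additive constant. In every dimension $d\ge2$, no smaller factor works for all such experts. For Langevin experts the factor is $3.5911\ldots$. Equivalently, one model stays within KL divergence $2.5911\ldots\times L(T)+C$ of the barycentre for every horizon $T$, and this coefficient is optimal.

Two questions remain open. The upper bound applies in dimension one, but our islands need the plane, so the sharp scalar factor may be smaller. We have also not treated the expectation constraints of [10], for which one must first decide how an agent's beliefs at different horizons are related.
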